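\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ai}{Ai}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Natural boundary for the exclusive queueing process with probabilistic hopping and saturated input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For deterministic hopping $p=1$, Arita and Schadschneider expressed time-dependent properties of the exclusive queueing process (EQP) as Taylor coefficients of algebraic functions. We determine what becomes of this structure for $0<p<1$ in the case of saturated input $\alpha=1$, with parallel update and an initially empty chain. The generating function of the density at the exit has the unit circle as a natural boundary if and only if the exit probability satisfies $\beta\ge1-\sqrt{1-p}$ and $\sqrt{1-p}$ is irrational. The cause is an oscillation of the outflow, present for all $\beta\ge1-\sqrt{1-p}$, whose harmonics decay only as $\exp(-\mathrm{const}\sqrt t)$. We obtain the exact asymptotic amplitude of every harmonic in the mean number of departures.
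\end{abstract}

\maketitle

\section{Introduction}

The totally asymmetric simple exclusion process (TASEP) is a standard model of driven transport, and its stationary states are known in great detail \cite{BE}. Closed expressions for time-dependent averages are much rarer.

The exclusive queueing process (EQP) is a TASEP of variable length. It describes a waiting line whose customers need time to close up, and its stationary state has a matrix product form for every hopping probability $p$ \cite{A,Y,AY}. For $p=1$, Arita and Schadschneider found the whole dynamical state \cite{AS}. They obtained the observables at time $t$ as the coefficients $C_{z^t}$ of algebraic functions of $z$, and proposed extending the solution to $p<1$. Their later studies of that case rest on simulations and hydrodynamic arguments \cite{AS2,AS3}. They also noticed that the density $\rho_{jt}$ oscillates for special parameters. For input probability $\alpha=1$ and exit probability $\beta$, their result at the exit is
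\begin{equation}\label{p1}
R(z):=\sum_{t\ge0}\rho_{1t}z^t=\frac{z}{(1-z)(1+\beta z)}\qquad(p=1).
\end{equation}
We show that for $p<1$ such oscillations limit what any exact solution can look like.

The model is defined on sites $j=1,2,\dots$, numbered from the exit, with at most one customer per site. In one time step the following events occur in parallel. A customer on site $j\ge2$ moves to $j-1$ with probability $p$ if that site is empty. A customer on site 1 leaves with probability $\beta$. With probability $\alpha$ a new customer is placed directly behind the last occupied site, or on site 1 if there is none. \emph{Throughout, the chain is empty at $t=0$, and $\alpha=1$, $0<p<1$, $0<\beta\le1$.} We denote by $D_t$ the number of departures up to time $t$. The number of customers is then $N_t=t-D_t$, and the outflow is $\beta\rho_{1t}=\langle D_{t+1}\rangle-\langle D_t\rangle$. We set
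\begin{equation}
a=\sqrt{1-p},\qquad \beta_c=1-a,\qquad J=\frac{1-a}{2}.
\end{equation}
The value $\beta_c$ separates the high-density phase $\beta<\beta_c$ from the maximal-current phase, where the mean outflow is $J$ \cite{AS2}.

Our main result is that the set of singular points of $R(z)$ on the circle $|z|=1$ is exactly
\begin{equation}\label{main}
\begin{cases}
\{1\}&(\beta<\beta_c),\\
\text{the closure of }\{e^{2\pi imJ}\,|\,m\in\mathbb Z\}&(\beta\ge\beta_c).
\end{cases}
\end{equation}
Thus \emph{the unit circle is a natural boundary if and only if $\beta\ge\beta_c$ and $\sqrt{1-p}$ is irrational.} This happens, for example, at $p=\beta=\frac12$. In that case $R$ is not algebraic, solves no linear differential equation with polynomial coefficients, and cannot be continued across any arc of the circle.

Behind \eqref{main} is an exact description of the oscillations for $\beta\ge\beta_c$. Put
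\begin{equation}
(\varepsilon,t_0)=\begin{cases}\big(1,\frac{a+1-\beta}{a-1+\beta}\big)&(\beta>\beta_c),\\ (-1,0)&(\beta=\beta_c),\end{cases}
\qquad \gamma=\frac{(2\pi)^{3/2}\sqrt{ap}}{3}.
\end{equation}
There are functions $S(t)=Jt+O(t^{1/3})$ and $\chi_1(t),\chi_2(t),\dots$, each holomorphic and polynomially bounded for large $|t|$ in a sector around the positive axis, such that for all $M\ge0$ and $\eta>0$
\begin{equation}\label{harm}
\langle D_t\rangle=S(t)+\sum_{m=1}^M\frac{1}{\pi m}\Im\big[e^{2\pi imJ(t-t_0)}\chi_m(t)\big]
+O\big(e^{-[\gamma(M+1)^{3/2}-\eta]\sqrt t}\big).
\end{equation}
For fixed $m$ and real $t\to\infty$, the amplitudes satisfy
\begin{equation}\label{amp}
\chi_m(t)\simeq C_\varepsilon\sqrt\pi\,e^{\frac14+\pi^2m^2(p-\frac23)}\,X^{23/48}\exp\Big[\frac23\big(X+\varepsilon\sqrt X\big)\Big],
\qquad X=(i-1)\sqrt{2\pi^3m^3apt}.
\end{equation}
Here $C_\varepsilon=2^{-13/24-\varepsilon/4}e^{\zeta'(-1)/2}$ with Riemann's $\zeta$, powers take their principal values, and $\simeq$ means that the ratio tends to 1. In particular $\log|\chi_m|\simeq-\gamma m^{3/2}\sqrt t$.

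For $\alpha=1$ the EQP is a half-space last-passage problem. Its exact distribution and its Tracy--Widom fluctuations go back to Baik and Rains \cite{BR}, see also \cite{SI,FR}. For related models, power-law corrections \cite{Bo} and precise large deviations \cite{BCMS} are known. The terms $\chi_m$ are smaller than every power of $t$, and to find them we need the distribution at a \emph{complex} number of departures. The idea that kinetic roughening damps temporal oscillations is due to Grinstein et al.\ \cite{GMSB}. Treating fluctuations of size $t^{1/3}$ as Gaussian leads to the often quoted damping $\exp(-ct^{2/3})$, see e.g.\ \cite{AC}. Equation \eqref{amp} shows that in the present model the exponent is $1/2$. To our knowledge \eqref{main}--\eqref{amp} are new.

In Sec.~\ref{sec:exact} we put the distribution of $D_t$ into determinantal form. Section~\ref{sec:hd} treats $\beta<\beta_c$. We derive \eqref{harm} and \eqref{amp} in Sec.~\ref{sec:osc}, and \eqref{main} in Sec.~\ref{sec:sing}. Section~\ref{sec:end} contains concluding remarks. The estimates on the determinants are proved in two appendices. The letters $c,C$ denote positive constants independent of time.

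\section{Exact distribution of the departures}\label{sec:exact}

Customer $n$ appears on site $n$ at time $n$ and leaves with its $n$th move. Let $n+k+H(n,k)$ be the time at which it completes its $k$th move. For $k<n$ this move has to wait for the $k$th move of customer $n-1$. Hence
\begin{equation}
H(n,k)=\max\{H(n-1,k),H(n,k-1)\}+\omega_{nk}\qquad(1\le k\le n),
\end{equation}
with $H=0$ outside this range. The numbers $\omega_{nk}\ge0$ of failed attempts are independent and geometric, with ratio $a^2$ for $k<n$ and $1-\beta$ for $k=n$. We have $D_t\ge n$ if and only if $H(n,n)\le t-2n$.

Put $\xi_0=(1-\beta)/a$ and $\xi_1=\dots=\xi_n=a$. We use two known identities, valid for $l\ge0$:
\begin{align}
\mathrm P[H(n,n)\le l]&=\prod_{0\le i<j\le n}(1-\xi_i\xi_j)\ \sum_\lambda s_\lambda(\xi_0,\dots,\xi_n),\label{schur}\\
\sum_\lambda s_\lambda(\xi_0,\dots,\xi_n)&=\sum_{|\mathcal S|\text{ even}}\ \prod_{i\in\mathcal S}\xi_i^{\,l}\prod_{i<j}\big(1-\xi_i^{\epsilon_i}\xi_j^{\epsilon_j}\big)^{-1}.\label{little}
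\end{align}
Here $s_\lambda$ is the Schur polynomial, and $\lambda$ runs over partitions with $\lambda_1\le l$ whose columns all have even length. Further, $\mathcal S\subset\{0,\dots,n\}$, and $\epsilon_i$ is $-1$ on $\mathcal S$ and $+1$ elsewhere. Equation \eqref{schur} is the formula of Baik and Rains in the form \cite[Eq.~(5.6)]{FR}, combined with the branching rule for $\xi_0$. Equation \eqref{little} is the bounded Littlewood identity for even columns \cite{Ok,JZ}.

We keep the $\xi_i$ distinct for the moment and write $\kappa_i=(1-\xi_i)/(1+\xi_i)$. Since $(1-\xi_i\xi_j)/(\xi_i-\xi_j)=(\kappa_j+\kappa_i)/(\kappa_j-\kappa_i)$, we obtain for $t\ge2n$
\begin{equation}\label{subsets}
\mathrm P[D_t\ge n]=\sum_{|\mathcal S|\text{ even}}(-1)^{\binom{|\mathcal S|}2}\prod_{i\in\mathcal S}\xi_i^{\,t-n}\prod_{i\in\mathcal S,\,j\notin\mathcal S}\frac{\kappa_j+\kappa_i}{\kappa_j-\kappa_i}.
\end{equation}
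For a clockwise contour $\Gamma$ in the right half-plane, define $e_0=1$ and
\begin{equation}\label{ek}
e_k[F]=\frac1{k!}\int_{\Gamma^k}\prod_{i<j}\Big(\frac{w_i-w_j}{w_i+w_j}\Big)^2\prod_{i=1}^k\frac{F(w_i)}{2w_i}\frac{dw_i}{2\pi i}.
\end{equation}
By Cauchy's determinant formula, $e_k[F]$ is the $k$th Fredholm coefficient of the kernel $F(w')/[2\pi i(w+w')]$. For $F=\big(\frac{1-w}{1+w}\big)^{t-n}\prod_j\frac{\kappa_j+w}{\kappa_j-w}$, the residues at $\{w_i\}=\{\kappa_i\,|\,i\in\mathcal S\}$ give exactly the term $\mathcal S$ of \eqref{subsets}. We can now let $\xi_1,\dots,\xi_n\to a$. With
\begin{equation}
\kappa=\frac{1-a}{1+a},\qquad f(w)=\Big(\frac{1-w}{1+w}\Big)^{t-n}\Big(\frac{\kappa+w}{\kappa-w}\Big)^n,\qquad q(w)=\frac{\kappa_0+w}{\kappa_0-w},
\end{equation}
the result is
\begin{equation}\label{exact}
\mathrm P[D_t\ge n]=\begin{cases}
\sum_{k\text{ even}}e_k[fq]&(\beta>\beta_c),\\[1mm]
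\sum_k(-1)^ke_k[f]&(\beta=\beta_c),\\[1mm]
\sum_{k\text{ even}}e_k[fq]+f(\kappa_0)\sum_{k\text{ odd}}e_k[f/q]&(\beta<\beta_c).
\end{cases}
\end{equation}
In the first line $\kappa_0=1/t_0>0$, and $\Gamma$ encloses all poles of $fq$ in the right half-plane. In the other lines $\kappa_0\le0$, and the only pole enclosed is $\kappa$. The third line follows by separating the sets $\mathcal S$ that contain $0$. The second is its case $\kappa_0=0$, where $q=-1$ and $f(0)=1$.

\section{High-density phase}\label{sec:hd}

Let $\beta<\beta_c$. In the variable $\xi=(1-w)/(1+w)$ we have $f=\xi^t\psi(\xi)^n$ with $\psi(\xi)=\frac{1-a\xi}{\xi(\xi-a)}$. Also $1/f(\kappa_0)=\xi_*^t\psi(\xi_*)^n$, where $\xi_*=1/\xi_0\in(a,1)$. On a circle $|\xi|=r\in(a,1)$, the modulus $|\psi|$ is maximal only at $\xi=r$, because $|1-a\xi|^2-|\xi-a|^2$ is a positive constant there. Moreover
\begin{equation}
-\frac{r\psi'(r)}{\psi(r)}=\frac1{1-ar}+\frac1{1-a/r}
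\end{equation}
is positive and decreasing on $(a,1)$. At $r=\xi_*$ it equals $1/J_\beta$, where $J_\beta=\beta(p-\beta)/(p-\beta^2)$. Thus $r\psi(r)^{J_\beta}$ has a strict minimum at $\xi_*$, smaller than its value 1 at $r=1$.

Take $n_\pm=\lfloor(J_\beta\pm\delta)t\rfloor$ with $\delta$ small, and let $\Gamma$ be the circle with $r$ slightly below $\xi_*$. Hadamard's inequality gives $|e_k|\le k^{k/2}[Cr^t\psi(r)^n]^k/k!$. For $n_-\le n\le n_+$, the terms $k\ge2$ in \eqref{exact} therefore sum to $O(e^{-ct})$. The terms $k=0,1$ combine to give
\begin{equation}\label{hd}
\mathrm P[D_t\ge n]=\oint\frac{d\xi}{2\pi i}\Big(\frac\xi{\xi_*}\Big)^tu^n\,\frac{1-\xi\xi_*}{(\xi-\xi_*)(1-\xi^2)}+O(e^{-ct}),\qquad u=\frac{\psi(\xi)}{\psi(\xi_*)},
\end{equation}
on an anticlockwise circle slightly larger than $|\xi|=\xi_*$. For $n=n_+$ the integrand is exponentially small. For $n=n_-$ it becomes so once the circle is moved just inside $\xi_*$, where the residue is 1. By monotonicity, $\mathrm P[D_t\ge n]$ is exponentially close to 1 for $n\le n_-$ and to 0 for $n\ge n_+$.

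Summing \eqref{hd} over $n_-<n\le n_+$ replaces $u^n$ by $(u^{n_-+1}-u^{n_++1})/(1-u)$. We treat the two terms in the same way as before. The only pole crossed is the double pole at $\xi_*$, with residue $J_\beta t-n_-+\mathrm{const}$. Hence
\begin{equation}
\langle D_t\rangle=J_\beta t+\mathrm{const}+O(e^{-ct}),
\end{equation}
which proves the first line of \eqref{main}.

\section{Oscillations}\label{sec:osc}

From now on $\beta\ge\beta_c$. We put $n=J(t-t_0)+\nu$ and $B=apt/2$. The weight in \eqref{exact}, namely $fq$ or $f$, equals $e^{\Theta}$ with
\begin{equation}\label{Theta}
\begin{gathered}
\Theta=t\Theta_0+\nu\Theta_1+\Theta_2,\qquad \Theta_1=2\artanh(w/\kappa)+2\artanh w,\\
\Theta_0=J\Theta_1-2\artanh w,\qquad \Theta_2=2\artanh(t_0w)-Jt_0\Theta_1 .
\end{gathered}
\end{equation}
We choose for $\Gamma$ the boundary of $\{r<|w|<1,\ |\arg w|<\pi/4\}$ with any small $r>0$. This contour meets the cuts of $\Theta$ only at $w=1$, where $e^\Theta$ vanishes. We can therefore let $t$ and $\nu$ be complex. Define
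\begin{equation}
\Delta_\pm=\sum_{k\ge0}(\pm1)^ke_k[e^\Theta],\qquad
\Phi(t,\nu)=\begin{cases}(\Delta_++\Delta_-)/2&(\beta>\beta_c),\\ \Delta_-&(\beta=\beta_c).\end{cases}
\end{equation}
Then $\Phi$ is real for real arguments, and $\Phi=\mathrm P[D_t\ge n]$ for integer $t$ and $n$.

The appendices show that, for a small $\delta>0$ and a large $T_0$, the function $\Phi$ is holomorphic in the region
\begin{equation}\label{region}
|t|\ge T_0,\qquad|\arg t|\le\delta,\qquad|\nu|\le2\delta|t|,
\end{equation}
and obeys three estimates. First, if $|\arg\nu|\le\pi/8$, or $|\arg(-\nu)|\le\pi/8$, or $|\nu|\le|t|^{1/3}$, then
\begin{equation}\label{E1}
\big|\Phi-\mathbf 1_{\Re\nu<0}\big|\le C\exp\big(-c|\nu|^{3/2}|t|^{-1/2}\big).
\end{equation}
The other two hold for real $t\to\infty$, uniformly for $|\nu|/\sqrt t$ in compact subsets of $(0,\infty)$. For $\pi/4\le\arg\nu\le\pi$,
\begin{equation}\label{E2}
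\log|\Phi|\le\frac{(\Re\nu+\Im\nu)_+^3}{6B}+o(\sqrt t),
\end{equation}
where $y_+=\max(y,0)$. For $|\arg\nu|\le\varphi$, with any fixed $\varphi<\pi/3$,
\begin{equation}\label{E3}
\Phi\simeq C_\varepsilon\,\Omega^{-1/48}\exp\Big[-\frac\Omega3+\frac{2\varepsilon}3\sqrt\Omega+\frac{(2-3p)\nu^4}{12B^2}\Big],\qquad\Omega=\frac{\nu^3}B .
\end{equation}
By Cauchy's formula on unit discs, the corresponding upper bounds also hold for $\partial_\nu\Phi$ in slightly smaller regions. In the range of \eqref{E3} we likewise get $\partial_\nu\Phi\simeq-(\nu^2/B)\Phi$.

Now let $t$ be an integer. By \eqref{E1} and the monotonicity of $\mathrm P[D_t\ge n]$, summation by parts gives
\begin{equation}
\langle D_t\rangle=\sum_{n\ge1}\mathrm P[D_t\ge n]=-\int_{-\delta t}^{\delta t}\lfloor J(t-t_0)+\nu\rfloor\,\partial_\nu\Phi\,d\nu+O(e^{-ct}).
\end{equation}
We insert the boundedly convergent series $\lfloor y\rfloor=y-\frac12+\sum_{m\ge1}\frac{\sin2\pi my}{\pi m}$. This yields the sum in \eqref{harm} with $M=\infty$ and error $O(e^{-ct})$, where
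\begin{equation}\label{defchi}
S(t)=-\int_{-\delta t}^{\delta t}\big[J(t-t_0)+\nu-\tfrac12\big]\partial_\nu\Phi\,d\nu,\qquad
\chi_m(t)=-\int_{-\delta t}^{\delta t}e^{2\pi im\nu}\partial_\nu\Phi\,d\nu .
\end{equation}
These integrals are holomorphic in $t$. For complex $t$ we integrate along the real axis and two vertical end pieces. On the latter, $\partial_\nu\Phi=O(e^{-c|t|})$ and $|e^{2\pi im\nu}|\le e^{2\pi|m|\delta|\Im t|}$. Hence $S$ and each $\chi_m$ with $m\in\mathbb Z$ are polynomially bounded in a sufficiently narrow sector. An integration by parts and \eqref{E1} give $S=Jt+O(t^{1/3})$.

We turn to the size of $\chi_m$ for real $t$ and $m\ge1$. The function $2\pi im\nu-\nu^3/(3B)$ has a saddle point at
\begin{equation}
\nu_*=h(1+i),\qquad h=\sqrt{\pi mB},
\end{equation}
and $\nu_*^3/B=2\pi im\nu_*=X$. We lift the path in \eqref{defchi} to the horizontal line $\nu=h(y+i)$. The two vertical pieces contribute $O(e^{-ct})$. By \eqref{E1}, the part $|y|\ge3$ contributes $O(te^{-2\pi mh})$. For $|y|\le3$ the integrand is at most $\exp\{2\pi mh[\mathcal U(y)+o(1)]\}$ in modulus, with
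\begin{equation}
\mathcal U(y)=\begin{cases}\frac1{12}(1+y)_+^3-1&(y<0.58),\quad\text{by \eqref{E2}},\\[1mm] \frac16(3y-y^3)-1&(y\ge0.58),\quad\text{by \eqref{E3}}.\end{cases}
\end{equation}
The value $0.58$ meets two requirements. Since $0.58>1/\sqrt3$, Eq.~\eqref{E3} applies in the second range. Since $1.58^3<4$, the first expression stays below $-\frac23$ by a fixed amount. Thus $\mathcal U$ has its unique maximum $-\frac23$ at $y=1$.

Laplace's method now applies. The term $\sqrt\Omega$ changes by $O(t^{1/4}|y-1|)$, while the main term loses $c\sqrt t\,(y-1)^2$. So only $\nu=\nu_*+u$ with real $u=O(t^{1/4})$ matters. There $-\partial_\nu\Phi\simeq2\pi im\Phi$ and $\nu^4/B^2\to-4\pi^2m^2$, and
\begin{equation}
2\pi im\nu-\frac\Omega3+\frac{2\varepsilon}3\sqrt\Omega=\frac23\big(X+\varepsilon\sqrt X\big)+\varepsilon\sqrt{\frac{\nu_*}B}\,u-\frac{\nu_*}Bu^2+o(1).
\end{equation}
The Gaussian integral equals $e^{1/4}\sqrt{\pi B/\nu_*}=e^{1/4}\sqrt{\pi X}/(2\pi im)$. This proves \eqref{amp}.

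For all $m>M$ we use the path belonging to $M+1$. On it,
\begin{equation}
\sum_{m>M}\frac{|e^{2\pi im\nu}|}m\le C\,|e^{2\pi i(M+1)\nu}|\,\big[1+(-\log\Im\nu)_+\big].
\end{equation}
The logarithm is integrable on the vertical pieces, so the same bounds give the error term in \eqref{harm}.

\section{Singularities of the generating function}\label{sec:sing}

Let $G(z)=\sum_t\langle D_t\rangle z^t$, so that $R(z)=(1-z)G(z)/(\beta z)$. Both functions are singular at $z=1$, and their other singular points on the circle coincide.

We use Lindel\"of's classical representation \cite{Li}. If $F$ is holomorphic and polynomially bounded in a sector around the positive direction with apex $k_1-\frac12$, then
\begin{equation}\label{lind}
\sum_{k\ge k_1}F(k)z^k=\int\frac{F(k)z^k\,dk}{e^{2\pi ik}-1}\qquad(|z|<1,\ 0<\arg z<2\pi),
\end{equation}
where the path is the boundary of the sector. For $z$ near any point $z_0\ne1$ of the unit circle, the integrand decays exponentially along the path. The series is therefore regular at $z_0$. Hence the $j$th harmonic $e^{2\pi ijJ(t-t_0)}\chi_j(t)/(2\pi ij)$, $j\in\mathbb Z\setminus\{0\}$, can produce a singularity on the circle only at $e^{-2\pi ijJ}$. We must show that it does produce one, and that the other harmonics do not cancel it.

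For $|z_0|=1$ and a power series $F$ with polynomially bounded coefficients, consider
\begin{equation}
W_T[F]=C_{z^T}\,F(z)\Big(\frac{1+z/z_0}2\Big)^K,\qquad K=2\lfloor T^{2/3}\rfloor .
\end{equation}
If $F$ is regular at $z_0$, then
\begin{equation}\label{filter}
W_T[F]=O\big(e^{-cT^{2/3}}\big).
\end{equation}
To see this, take Cauchy's integral over $|z|=1-1/T$, and push a fixed small arc around $z_0$ radially out to a fixed radius larger than 1. On that arc the integrand is $O(|z|^{K-T})$. On the rest of the path $|1+z/z_0|/2\le(1-c)\max(1,|z|)$, and $F$ is bounded by a power of $T$.

Take $z_0=e^{-2\pi imJ}$ with $m\ge1$, and assume that $(m-j)J\notin\mathbb Z$ for $-m\le j<m$. We apply $W_T$ to \eqref{harm} with $M=m$. By \eqref{filter}, the term $S$ and the harmonics $j\ne m$ contribute $O(e^{-cT^{2/3}})$. The error term keeps its order. The $m$th harmonic contributes
\begin{equation}\label{res}
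\frac{e^{2\pi imJ(T-t_0)}}{2\pi im}\sum_{k=0}^K2^{-K}\binom Kk\chi_m(T-k)\simeq\frac{e^{2\pi imJ(T-t_0)}}{2\pi im}\,\chi_m(T-K/2).
\end{equation}
Indeed, \eqref{amp} gives $\chi_m(T-k)/\chi_m(T-K/2)=\exp[O(|k-K/2|/\sqrt T)+o(1)]$, and the binomial weights have Gaussian tails on the scale $T^{1/3}\ll\sqrt T$. Thus $\log|W_T[G]|\simeq-\gamma m^{3/2}\sqrt T$. This contradicts \eqref{filter}, so $z_0$ is singular.

For irrational $J$ the assumption holds for every $m$. The singular points are then dense, and so fill the circle.

Let $J$ be rational with denominator $Q$. The assumption holds for $m<Q/2$. For $m=Q/2$ we have $z_0=-1$, and the harmonic $-m$ adds the complex conjugate of \eqref{res}. The phase of the right side of \eqref{amp}, taken at $T-K/2$, tends to infinity in steps that tend to zero. Along a subsequence the two terms therefore do not cancel, and $-1$ is singular. The singular set is invariant under conjugation, so it contains all $Q$th roots of unity.

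It remains to see that $G$ is regular at $z_0$ if $|z_0|=1$ and $z_0^Q\ne1$. Restrict $t$ to one residue class modulo $Q$. Then $\nu$ runs over a fixed coset of $\mathbb Z$, and
\begin{equation}
\langle D_t\rangle=Jt+\mathrm{const}+\sum_{|\nu|\le\delta t}\big[\Phi(t,\nu)-\mathbf 1_{\nu<0}\big]+O(e^{-ct}).
\end{equation}
We multiply by $z^t$ and, for each $\nu$, sum over $t\ge t_\nu=\max(2T_0+Q,|\nu|/\delta)$ using \eqref{lind} in the variable $z^Q$. The path lies in the region \eqref{region}. Let $z$ be near $z_0$ with $|z|\le e^\eta$. By \eqref{E1}, the integral is at most
\begin{equation}
C\int_0^\infty\exp\big[\eta t_\nu-cr-c|\nu|^{3/2}(t_\nu+r)^{-1/2}\big]dr\le Ce^{\eta t_\nu-c'|\nu|}.
\end{equation}
For small $\eta$ this is summable over $\nu$. So $G$ is regular at $z_0$, and \eqref{main} is proved.

We mention one special case. Since $0<J<\frac12$, the above assumption always holds for $m=1$. If $F$ is any function that is holomorphic and polynomially bounded in a sector around the positive axis, Eqs.~\eqref{filter} and \eqref{res} therefore give the lower bound
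\begin{equation}
\limsup_{t\to\infty}\,t^{-1/2}\log\big|\langle N_t\rangle-F(t)\big|\ge-\gamma\qquad(\beta\ge\beta_c).
\end{equation}
Equality holds for $F=t-S$. No other choice of a smooth part of this kind removes the oscillation.

\section{Concluding remarks}\label{sec:end}

For the EQP with $\alpha=1$ and $0<p<1$, we have found all singularities of the exit density's generating function on its circle of convergence. Formally setting $p=1$ in \eqref{main} gives $\beta_c=1$ and $J=\frac12$, in agreement with the poles of \eqref{p1}. For $p=\frac34$ and $\beta\ge\frac12$ the singular points are $\pm1$ and $\pm i$. For all but countably many $p$ they fill the circle as soon as $\beta\ge\beta_c$. Randomness can also prolong the oscillation: at fixed $\beta<1$ it decays as $\beta^t$ for $p=1$, but only as $e^{-(\gamma+o(1))\sqrt t}$ for $p\le\beta(2-\beta)$.

Our result does not exclude a dynamical state for $p<1$ built from infinite matrices. It shows that any solution which covers $\alpha=1$, as that of \cite{AS} does, must produce functions with a natural boundary. We have not treated $\alpha<1$ or sites $j>1$. For $\alpha<1$ the end of the queue cuts the last-passage problem along a random boundary, and \eqref{exact} is not available. Whether the natural boundary persists there is an open question.

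\appendix

\section{Bounds on the determinants}\label{app:A}

The function $\Theta$ is odd in $w$. With $\mu=ap/(2J^3)$, Eq.~\eqref{Theta} gives
\begin{equation}\label{taylor}
\begin{gathered}
\Theta_0'=\frac{\mu\kappa^2w^2}{(\kappa^2-w^2)(1-w^2)},\qquad \Theta=xw+\frac A3w^3+A_5w^5+O(|tw^7|),\\
x=\frac{2\nu}J,\qquad A=\mu t+(1-\kappa^{-1}+\kappa^{-2})x+O(1),\qquad A_5=\frac{1+\kappa^{-2}}5\mu t+O(|x|+1).
\end{gathered}
\end{equation}
On the side $w=\varrho e^{i\pi/4}$ of $\Gamma$, the argument of $d\Theta_0/d\varrho$ is $\frac{3\pi}4+\arctan(\varrho^2/\kappa^2)+\arctan\varrho^2$. This lies between $\frac{3\pi}4$ and $\frac{3\pi}2$, so $\Re\Theta_0\le-c\varrho^3$. The lower side is symmetric. On the outer arc we have $\big|\frac{\kappa+w}{\kappa-w}\big|\le\big|\frac{1+w}{1-w}\big|$, and hence $|e^{\Theta_0}|\le\big|\frac{1-w}{1+w}\big|^{1-2J}<1$.

On these parts of $\Gamma$, the functions $\Theta_0$, $\Theta_1-2w/J$ and $\Theta_2$ are all $O(|\Re\Theta_0|)$, including at the logarithmic singularity $w=1$. In the region \eqref{region}, with $\delta$ small and $T_0$ large, $e^\Theta$ is therefore H\"older continuous on $\Gamma$, and
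\begin{equation}\label{descent}
\Re(\Theta-xw)\le-c|t||w|^3\quad\text{off the inner arc},\qquad|\Theta-xw|\le C|t|r^3\quad\text{on it}.
\end{equation}
Any two points of $\Gamma$ subtend an angle of at most $\pi/2$ at the origin, so $|w-w'|\le|w+w'|$. Equation \eqref{ek} then gives
\begin{equation}\label{trivial}
|e_k|\le\frac1{k!}\Big(\int_\Gamma\frac{|e^\Theta\,dw|}{4\pi|w|}\Big)^k .
\end{equation}
In particular $\Delta_\pm$ are holomorphic in \eqref{region}.

If $|\arg(-x)|\le\pi/8$, then $\Re(xw)\le-c|xw|$ on $\Gamma$. Taking for $r$ a small multiple of $|x/t|^{1/2}$, we obtain \eqref{E1} in this sector for $|\nu|\ge|t|^{1/3}$.

If $s=xA^{-1/3}$ is bounded, we take $r=|t|^{-1/3}$. Then $\Delta_\pm$ are bounded, which is \eqref{E1} for $\nu=O(|t|^{1/3})$. Rescale $w$ by $A^{-1/3}$ and write $1/(w+w')=\int_0^\infty e^{-(w+w')y}dy$. Dominated convergence gives, locally uniformly in $s$,
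\begin{equation}\label{airy}
\Delta_\pm\to\Delta^\infty_\pm(s)=\det\big[1\pm\Ai(y+y'-s)\big]_{L^2(0,\infty)}\qquad(|t|\to\infty).
\end{equation}

We now prove \eqref{E2}. Take $r=1/t$, fix a small $\eta>0$, and put
\begin{equation}
V(\varrho)=\sigma\varrho-\frac{A'}3\varrho^3,\qquad\sigma=\max\big\{\Re(xe^{-i\pi/4}),\,\eta\sqrt t\big\},\qquad A'=(1-\eta)\frac{\mu t}{\sqrt2}.
\end{equation}
Let $\Gamma'$ be the piece $w=\varrho e^{-i\pi/4}$, $\varrho\le\varrho_0$, of $\Gamma$. For $\varrho_0=\varrho_0(\eta)$ small and $t$ large, $\Re\Theta\le V(\varrho)$ on $\Gamma'$. On the rest of $\Gamma$ we have $|e^\Theta|\le C$ by \eqref{descent}, since $x=O(\sqrt t)$ and $\Re(xw)\le0$ on the upper side.

Let $\mathcal G(z,z')=\log|(z+\bar z')/(z-z')|$ be the Green function of the right half-plane, and let $\mathcal E$ be the associated energy, which is positive definite \cite{ST}. Put $\ell^2=2\sigma/A'$. The measure $d\mu_0=\frac{A'}{2\pi}\varrho\sqrt{\ell^2-\varrho^2}\,d\varrho$ on $[0,\ell]$ has the Green potential $U$ given by
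\begin{equation}
2U(z)=\Re\Big[V(z)+\frac{A'}3(z^2-\ell^2)^{3/2}\Big].
\end{equation}
Indeed, both sides vanish on the imaginary axis and at infinity, and their normal derivatives have the same jump on $[0,\ell]$. It follows that $2U\ge V$ on $(0,\infty)$, with equality on $[0,\ell]$. Also $\mathcal E(\mu_0)=\frac12\int Vd\mu_0=\sigma^3/(24A')$, and $|z||\nabla U|\le CA'\ell^3\le Ct^{1/4}$.

Given $\varrho_1,\dots,\varrho_j>0$, let $\mu_1$ put unit mass uniformly on each circle with centre $\varrho_i$ and radius $\varrho_it^{-1/4}$. Each circle has self-energy $\log(2t^{1/4})$. Superharmonicity of $\mathcal G$ and $\mathcal E(\mu_1-\mu_0)\ge0$ give
\begin{equation}
\sum_{i\ne i'}\mathcal G(\varrho_i,\varrho_{i'})+j\log(2t^{1/4})\ge\mathcal E(\mu_1)\ge2\int Ud\mu_1-\mathcal E(\mu_0)\ge\sum_iV(\varrho_i)-Cj-\mathcal E(\mu_0).
\end{equation}
We apply this in \eqref{ek} to the variables lying on $\Gamma'$, and bound all other pair factors by 1. Then $|e_k|\le e^{\mathcal E(\mu_0)}(Ct^{1/4}\log t)^k/k!$, so
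\begin{equation}
\log|\Delta_\pm|\le\frac{\sigma^3}{24A'}+O(t^{1/4}\log t).
\end{equation}
We have $\Re(xe^{-i\pi/4})=\sqrt2(\Re\nu+\Im\nu)/J$ and $\mu t=B/J^3$. Letting $\eta\to0$ gives \eqref{E2}.

\section{Asymptotics in a complex sector}\label{app:B}

Here we prove \eqref{E3} and the remaining case of \eqref{E1}. We use the steepest-descent method of Deift and Zhou with Airy parametrices \cite{DZ,DKMVZ}. For a purely cubic $\Theta$ the problem is that of the Hastings--McLeod solution of Painlev\'e II, whose complex asymptotics are known \cite{FIKN}.

We freeze $\Theta-xw$ and regard $x$ as a free parameter with $|x|\le4\delta|t|/J$. Equations \eqref{descent} and \eqref{airy} remain valid. We fix $\varphi<\pi/3$ and assume that $|s|$ is large and $|\arg s|\le\varphi$. A small radius $\varrho_0$ is chosen first, and then $\delta\ll\varrho_0^2$.

\emph{Riemann--Hilbert problem.} We seek a $2\times2$ matrix $Y=1+Y_1/w+\cdots$, analytic off the clockwise contours $\pm\Gamma$, whose left ($+$) and right ($-$) boundary values obey
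\begin{equation}\label{rhp}
Y_+=Y_-\begin{pmatrix}1&-e^\Theta\\0&1\end{pmatrix}\ \text{on }\Gamma,\qquad
Y_+=Y_-\begin{pmatrix}1&0\\-e^{-\Theta}&1\end{pmatrix}\ \text{on }-\Gamma .
\end{equation}
We have $\Delta_\pm=\det(1\pm\mathcal K)$ with $\mathcal Ku(w)=\int_\Gamma\frac{u(w')e^{\Theta(w')}}{w+w'}\frac{dw'}{2\pi i}$. Suppose that $Y$ exists and that $(1\pm\mathcal K)u$ is a constant $u_\infty$. This equation extends $u$ analytically off $-\Gamma$. By the Plemelj formula the row vector $(u(w),\pm u(-w))$ has the jumps \eqref{rhp}. By Liouville's theorem it equals $u_\infty(1,\pm1)Y$. The case $u_\infty=0$ shows that $\Delta_\pm\ne0$.

After conjugation by $e^{xw/2}$, the $x$-derivative of $\mathcal K$ has rank one. This gives $\partial_x\log\Delta_\pm=\pm\frac12\int_\Gamma ue^\Theta\frac{dw}{2\pi i}$ for the solution with $u_\infty=1$. Comparing with the coefficient of $1/w$ in $u$, we find
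\begin{equation}\label{diff}
\partial_x\log\Delta_\pm=-\tfrac12\big[(Y_1)_{11}\pm(Y_1)_{21}\big].
\end{equation}

\emph{Change of the exponent.} Let $I=[-ib,ib]$, oriented upwards, and let $\mathcal R=\sqrt{w^2+b^2}$ be cut along $I$, with $\mathcal R\simeq w$ at infinity. Expand $\Theta/\mathcal R$ in a Laurent series for $|b|<|w|<2\varrho_0$, and let $g/\mathcal R$ be its part with nonnegative powers. Then $d=\Theta-g$ extends to a bounded analytic function off $I$, with $d=d_1/w+\cdots$ at infinity. On $I$ we have $g_++g_-=0$. We fix $b$, with $\Re b>0$, by requiring $g/\mathcal R=0$ at $w=\pm ib$. From the binomial series, this condition and $d_1$ read
\begin{equation}
x-\tfrac12Ab^2+O(tb^4)=0,\qquad d_1=-\tfrac12xb^2+\tfrac18Ab^4-\tfrac5{16}A_5b^6+O(tb^8).
\end{equation}
The implicit function theorem gives
\begin{equation}\label{bd}
b^2=\frac{2x}A\big[1+O(x/t)\big],\qquad d_1=-\frac{x^2}{2A}-\frac{5A_5x^3}{2A^3}+O(x^4/t^3).
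\end{equation}
Moreover $d=O(tb^4/w)$ for $|w|\ge2|b|$. For $|w|\le\varrho_0$ we can write
\begin{equation}
g=\tfrac43Z^{3/2},\qquad Z=(A/4)^{2/3}(w^2+b^2)\big[1+O(|w|^2+|b|^2)\big],
\end{equation}
where $Z$ is a univalent function of $w^2$. On $I$ we have $\arg Z=\arg s+O(x/t)$. So $|\arg Z|$ stays below $\pi/3$ by a fixed amount, and $\Re g_-\ge c|g_-|$ on $I$.

From each of the points $\pm ib$ issue two curves on which $\arg Z=\pm2\pi/3$. They avoid the rest of $I$. The two on which $g<0$ reach the circle $|w|=\varrho_0$ near $\arg w=\pm\pi/3$. Since $e^{\pm\Theta}$ are analytic in this disc, we may replace the part of $\Gamma$ inside it by $I$, these two curves, and two short arcs of the circle. We deform $-\Gamma$ symmetrically. With the Pauli matrices $\sigma_j$, the function $Ye^{d\sigma_3/2}$ then has the jumps
\begin{equation}\label{jumps}
\begin{pmatrix}0&-1\\1&e^{-g_-}\end{pmatrix}\ \text{on }I,\qquad
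\begin{pmatrix}1&-e^{g}\\0&1\end{pmatrix}\ \text{on }\Gamma\setminus I,\qquad
\begin{pmatrix}1&0\\-e^{-g}&1\end{pmatrix}\ \text{on }(-\Gamma)\setminus I,
\end{equation}
where $g=\Theta-d$ outside the disc. On the part $|w|\ge\varrho_0$ of $\Gamma$, Eqs.~\eqref{taylor} and \eqref{descent} give $\Re g\le-c|t|$. Put $v=w/b$ and $\Lambda=Ab^3$, which is of order $|s|^{3/2}$. Outside the discs $|v\mp i|<\frac12$, every exponential in \eqref{jumps} is $O(e^{-c|\Lambda|(1+|v|^3)})$.

\emph{Parametrices.} The constant part of the jump on $I$ is reproduced by
\begin{equation}
\mathcal M(v)=\exp\Big(\frac\Sigma{4i}\log\frac{v-i}{v+i}\Big)=1-\frac\Sigma{2v}+\cdots,\qquad\Sigma=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
In the disc around $v=i$, let $y_j=e^{2\pi ij/3}\Ai(e^{2\pi ij/3}Z)$. In the three sectors met anticlockwise from $I$, take the Wronskian matrices of the pairs $(-y_2,y_0)$, $(-y_2,-y_1)$ and $(y_0,-y_1)$, multiplied on the right by $e^{-g\sigma_3/2}$. Since $y_0+y_1+y_2=0$, this function has exactly the jumps \eqref{jumps}.

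The bound on $\arg Z$ along $I$ keeps the argument of every Airy function uniformly away from the negative axis. The usual asymptotic series of $\Ai$ therefore applies in all three sectors. After left multiplication by an analytic matrix, we obtain a local solution $\mathcal P$ with
\begin{equation}
\mathcal P\mathcal M^{-1}=1+\mathcal W(v)/g+O(\Lambda^{-2})\qquad(|v-i|=\tfrac12).
\end{equation}
Here $\mathcal W$ is a numerical matrix conjugated by $\mathcal M(v)$. On this circle $g=\frac\Lambda3(v^2+1)^{3/2}[1+O(b^2)]$. Around $v=-i$ we use $\sigma_1\mathcal P(-v)\sigma_1$.

Write $Ye^{d\sigma_3/2}=E\mathcal P$ in the discs and $E\mathcal M$ elsewhere. The jumps of $E$ differ from 1 by $O(1/\Lambda)$ in $L^1\cap L^\infty$. In the $v$-plane its contour consists of boundedly many uniformly Lipschitz arcs, so the Cauchy operators on it are uniformly bounded. For large $|s|$ the Neumann series thus yields $E$, and hence $Y$. Its first term shows that the coefficient of $1/v$ in $E$ is $\Lambda^{-1}[E_*+O(b^2)]+O(\Lambda^{-2})$, with a numerical matrix $E_*$. Since $b/\Lambda=1/(2x)+O(1/t)$, Eq.~\eqref{diff} becomes
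\begin{equation}\label{deriv}
\partial_x\log\Delta_\pm=\frac{d_1}4\pm\frac b4+\frac{k_\pm}x+O\big(|t|^{-1}+|x|^{-1}|s|^{-3/2}\big)
\end{equation}
with numerical constants $k_\pm$.

\emph{Integration.} First let $|t|\to\infty$ at fixed $s$. By Hurwitz's theorem, applied with a slightly larger $\varphi$, the limits $\Delta^\infty_\pm$ have no zeros for large $|s|$ in the sector. Equation \eqref{deriv} then gives, uniformly in $|\arg s|\le\varphi$,
\begin{equation}\label{tw}
\Delta_\pm^\infty(s)\simeq\tau_\pm s^{k_\pm}\exp\Big(-\frac{s^3}{24}\pm\frac{s^{3/2}}{3\sqrt2}\Big)\qquad(|s|\to\infty)
\end{equation}
with constants $\tau_\pm\ne0$. For real $s$, the GOE and GUE Tracy--Widom distributions satisfy $F_1(-s)=\Delta_-^\infty(s)$ and $F_2(-s)=\Delta_+^\infty(s)\Delta_-^\infty(s)$ \cite{FS}. Their known tails \cite[Corollary 1.3]{BBD} are exactly \eqref{tw} on the positive axis, with
\begin{equation}
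k_\pm=-\tfrac1{16},\qquad\tau_\pm=2^{1/48\pm1/4}e^{\zeta'(-1)/2}.
\end{equation}

Next we integrate \eqref{deriv} along a ray, starting from a large fixed $|s|=s_1$ where \eqref{airy} applies. By \eqref{bd},
\begin{equation}
\log\Delta_\pm=-\frac{s^3}{24}\big[1+O(\delta)\big]+O(|s|^{3/2}).
\end{equation}
For $|\arg\nu|\le\pi/8$ we have $\Re s^3\ge c|s|^3$. This completes the proof of \eqref{E1}.

Finally let $t$ be real and $|x|$ of order $\sqrt t$. The integrated errors from \eqref{bd} and \eqref{deriv} are then $O(t^{-1/4}+s_1^{-3/2})$. Letting $t\to\infty$ and then $s_1\to\infty$, we obtain
\begin{equation}
\Delta_\pm\simeq\tau_\pm s^{-1/16}\exp\Big(-\frac{x^3}{24A}-\frac{5A_5x^4}{32A^3}\pm\frac{s^{3/2}}{3\sqrt2}\Big).
\end{equation}
As $\Re s^{3/2}\to\infty$, we have $\Delta_-=o(\Delta_+)$. Equation \eqref{taylor} gives $s^{3/2}=\sqrt{8\Omega}+o(1)$ and
\begin{equation}
-\frac{x^3}{24A}-\frac{5A_5x^4}{32A^3}=-\frac\Omega3+\frac{(1-4\kappa^{-1}+\kappa^{-2})x^4}{96\mu^2t^2}+o(1)=-\frac\Omega3+\frac{(2-3p)\nu^4}{12B^2}+o(1),
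\end{equation}
where we used $\kappa=J/(1-J)$ and $J(1-J)=p/4$. This proves \eqref{E3}.

\end{document}
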